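\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[margin=1.15in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NC}{\operatorname{NC}}
\newcommand{\PC}{\operatorname{PC}}
\newcommand{\CC}{\operatorname{CC}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\setlist[enumerate,1]{label={(\alph*)}}

\title{Certifying Full Calibration: How Many Orderings Does It Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

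\begin{document}

\maketitle

\begin{abstract}
A forecast for a nominal outcome with $k$ classes is fully probabilistically calibrated if its probability integral transform (PIT) is uniform under every ordering of the classes. Resin, Yang, and Gneiting (2026) introduced this notion and showed that it is enough to check $k!/2$ orderings. We determine how far this number can be reduced. If uniformity is checked exactly, then $(k-2)\,2^{k-2}+1$ orderings are necessary and sufficient, and we also find the exact numbers for threshold calibration and for conditional exceedance probability calibration. However, the reduction from factorial to exponential size is unstable. To bound the largest Kolmogorov distance from uniformity within a factor $\kappa$, it is necessary and sufficient to check $(k!)^{2/(\kappa+1)+o(1)}$ orderings. A power of $k!$ remains necessary for detecting gross miscalibration with checks of any fixed precision. In particular, certifying a PIT bias of at most $\varepsilon<1/2$ by checks with tolerance $\delta<\varepsilon$ takes $(k!)^{\delta/\varepsilon+o(1)}$ orderings. All lower bounds come from explicit forecasts that attain finitely many values.
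\end{abstract}

\tableofcontents

\section{Introduction}

The uniformity of the probability integral transform (PIT) is the most widely used criterion of calibration for real-valued outcomes (Dawid, 1984; Diebold et al., 1998; Gneiting and Resin, 2023). In classification tasks the criterion is ambiguous, because the PIT depends on the order in which the classes are listed. Resin et al.\ (2026) remove the ambiguity by calling a forecast \emph{fully} calibrated if it is calibrated under all orderings of the $k$ classes, and \emph{partially} calibrated if it is calibrated under at least one. They apply these qualifiers to probabilistic calibration ($\PC$), conditional exceedance probability calibration ($\CC$), and threshold calibration ($\TC$). By their Proposition 3.11, each of the three notions is preserved when an ordering is reversed, so that $k!/2$ checks suffice. For practical use, they suggest inspecting the PIT under several orderings, which might be drawn at random.

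This paper determines the extent to which the bound $k!/2$ can be improved. Table \ref{tab:summary} previews the answer. For partial calibration, no improvement is possible. For full calibration, exponentially many orderings suffice, and we find the exact number for each notion. The picture changes once the checks are approximate, as they are in any application. Then a power of $k!$ is needed again, and we identify the exponent. For instance, with $k=100$ classes, about $3\cdot 10^{31}$ exact checks certify full probabilistic calibration, whereas more than $10^{64}$ checks are needed to bound the worst deviation from uniformity within a factor of three.

\begin{table}[t]
\centering
\caption{Least number of orderings of $k\geq4$ classes that need to be checked. Asymptotic statements are for $k\to\infty$ with $\kappa\geq 1$ and $0<\delta<\varepsilon$ fixed. \label{tab:summary}}
\footnotesize
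\begin{tabular}{lll}
\toprule
Goal & Number of orderings & Result \\
\midrule
Decide partial $\PC$, $\CC$, or $\TC$ & $k!/2$ & Proposition \ref{prop:others} \\
Certify full $\PC$ & $(k-2)\,2^{k-2}+1$ & Theorem \ref{thm:exact} \\[1mm]
Certify full $\CC$ & $\frac k2\binom{k-1}{\lfloor (k-1)/2\rfloor}$ & Proposition \ref{prop:others} \\[1mm]
Certify full $\TC$ & $\big\lceil\frac12\binom{k}{\lfloor k/2\rfloor}\big\rceil$ & Proposition \ref{prop:others} \\
\midrule
Bound the distance from uniformity within a factor $\kappa$ & $(k!)^{2/(\kappa+1)+o(1)}$ & Theorem \ref{thm:factor} \\
Certify bias $\leq\varepsilon<1/2$ by checks with tolerance $\delta$ & $(k!)^{\delta/\varepsilon+o(1)}$ & Theorem \ref{thm:bias} \\
Certify distance $\leq\varepsilon<1$ by checks with tolerance $\delta$ & $(k!)^{\Theta(1)}$ & Theorem \ref{thm:tolerance} \\
\bottomrule
\end{tabular}
\end{table}

Earlier work on multi-class calibration has largely relied on reductions to binary events (Vaicenavicius et al., 2019; Gupta and Ramdas, 2022; Gopalan et al., 2024). We are not aware of a previous lower bound on the number of orderings, nor of an upper bound below $k!/2$. Several of our tools have precedents in other fields. The representation of orderings by flows in the lattice of subsets is due to Fiorini (2004), and the dimension of the flow space is known in the theory of random utility (see Chambers and Turansick, 2025). What needs proof here is that PIT distributions obey no relations beyond those given by flows and reversal. For this we adapt the switching components of tomography, which go back to Lorentz (1949). The examples for fixed tolerances are inspired by the multi-scale instances of the maximum acyclic subgraph problem in Charikar et al.\ (2007) and Guruswami et al.\ (2008), where cuts and coarse orderings have little advantage over a random ordering. We need to count all orderings that have a given advantage, with the sharp exponent. The closest lower bound that we know of is by Chakrabarti et al.\ (2020), who show that sorting an acyclic tournament takes exponentially many approximate evaluations of orderings.

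Section \ref{sec:checklists} fixes the setting and constructs forecasts with prescribed PIT distributions. Section \ref{sec:certifying} treats exact checks, relative errors, and fixed tolerances in turn, and Section \ref{sec:discussion} discusses the scope of the results. The more technical proofs are collected in Appendix \ref{app:proofs}.

\section{Checklists of orderings} \label{sec:checklists}

\subsection{Notions of certification}

Throughout, $k\geq4$ and $[k]=\{1,\ldots,k\}$. A \emph{pair} is a joint law $\Q$ of a random probability mass function $f$ on $[k]$, the forecast, and an outcome $Y\in[k]$. For $x\in\real^k$ and $A\subseteq[k]$ we write $x(A)=\sum_{i\in A}x_i$, and similarly $f(A)$.

An \emph{ordering} $\pi\in S_k$ lists the classes in some order, and $\pi^*$ is the reversed list. The PIT under $\pi$ is
\[
Z_\pi=f(\{i: i \text{ precedes } Y \text{ in } \pi\})+Uf(Y),
\]
where $U$ is standard uniform and independent of $(f,Y)$. The forecast satisfies $\PC$ under $\pi$ if $Z_\pi$ is standard uniform. It satisfies $\CC$ under $\pi$ if, for all $\alpha\in(0,1)$, the event $Z_\pi\leq\alpha$ has conditional probability $\alpha$ given the first class in $\pi$ at which the cumulative forecast probability reaches $\alpha$. We call a set $B\subseteq[k]$ \emph{calibrated} if $\Q(Y\in B\mid f(B))=f(B)$ almost surely. The forecast satisfies $\TC$ under $\pi$ if all initial segments of $\pi$ are calibrated.

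With $H_\pi$ denoting the cumulative distribution function (cdf) of $Z_\pi$, we quantify miscalibration by the Kolmogorov distance and the bias,
\[
\Delta_\pi=\sup_{0\leq u\leq1}|H_\pi(u)-u| \qquad\text{and}\qquad b_\pi=\E_\Q[Z_\pi]-\tfrac12 .
\]
Since $Z_{\pi^*}$ has the law of $1-Z_\pi$, we have $\Delta_{\pi^*}=\Delta_\pi$. A \emph{checklist} is a nonempty set $\Pi\subseteq S_k$. We put $\Pi^*=\{\pi^*:\pi\in\Pi\}$ and $\Delta(\Pi)=\max_{\pi\in\Pi}\Delta_\pi$.

\begin{definition} \label{def:certify}
The checklist $\Pi$
\begin{enumerate}
\item \emph{certifies} full $\NC$, where $\NC\in\{\PC,\CC,\TC\}$, if every pair that satisfies $\NC$ under all $\pi\in\Pi$ does so under all $\pi\in S_k$;
\item is \emph{$\kappa$-stable} if $\Delta(S_k)\leq\kappa\,\Delta(\Pi)$ for every pair;
\item is \emph{$(\delta,\varepsilon)$-valid} if $\Delta(\Pi)\leq\delta$ implies $\Delta(S_k)\leq\varepsilon$ for every pair.
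\end{enumerate}
The least size of such a checklist is denoted by $N_k^{\NC}$, $N_k(\kappa)$, and $N_k(\delta,\varepsilon)$, respectively. Replacing $\Delta_\pi$ by $|b_\pi|$ in part (c) defines $N_k^{\mathrm{bias}}(\delta,\varepsilon)$.
\end{definition}

\subsection{Orderings as chains: Forecasts with prescribed PIT distributions}

Consider the directed graph whose vertices are the subsets of $[k]$, with an edge $e=(A,i)$ from $A$ to $A\cup\{i\}$ whenever $i\notin A$. Its edge set $E$ has $k2^{k-1}$ elements. We identify an ordering $\pi$ with the \emph{chain} of $k$ edges through its initial segments, and we write $\chi_\pi\in\real^E$ for the indicator of this chain. For edge weights $w\in\real^E$, let $w(\pi)=\sum_{e\in\pi}w(e)$.

The \emph{mirror image} of $e=(A,i)$ is $e^*=(C,i)$, where $C=[k]\setminus(A\cup\{i\})$. Thus, $e\in\pi$ if, and only if, $e^*\in\pi^*$. The edge is \emph{inner} if $A$ and $C$ are both nonempty. The chains $\pi$ and $\pi^*$ have no common edge, and no common vertex other than $\emptyset$ and $[k]$.

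\begin{lemma} \label{lem:linear}
If $\chi_\sigma=\sum_\pi c_\pi\chi_\pi$ with real coefficients $c_\pi$, then $\Delta_\sigma\leq\sum_\pi|c_\pi|\,\Delta_\pi$ for every pair.
\end{lemma}

\begin{proof}
The quantity $H_\pi(u)-u=\sum_{(A,i)\in\pi}\big[\Q(Y=i,\ f(A)+Uf(i)\leq u)-u/k\big]$ is linear in $\chi_\pi$.
\end{proof}

\begin{example}
For $k=4$ we have $\chi_{2143}=\chi_{2134}+\chi_{1243}-\chi_{1234}$. Hence, a PIT that is uniform under the three orderings on the right is uniform under $2143$. Up to reversal, the twelve orderings fall into three quadruples of this type, so nine checks suffice.
\end{example}

The following converse shows that arbitrary edge weights are realized by forecasts. Moreover, these forecasts pass the usual checks for classifiers, namely, all those in Definition 2.3 of Resin et al.\ (2026).

\begin{proposition} \label{prop:realize}
There is a continuous function $\psi\not\equiv0$, depending on $k$ only and supported in $(0,\frac12)$, with the following property. For every $w\in[-1,1]^E$ there is a pair with finitely many forecast values such that
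\begin{align} \label{eq:realize}
H_\pi(u)-u=w(\pi)\,\psi(u)-w(\pi^*)\,\psi(1-u)\qquad\text{for all } \pi\in S_k \text{ and } u\in[0,1].
\end{align}
In particular, $\Delta_\pi=\|\psi\|_\infty\max\{|w(\pi)|,|w(\pi^*)|\}$. The forecast is fully threshold calibrated, class-wise confidence calibrated, and modally calibrated.
\end{proposition}

\begin{proof}
The first edge of a chain is determined by its second edge, and the last edge by the penultimate one. By moving weights accordingly, we may assume that $w$ vanishes off the inner edges and that $|w|\leq2$, without changing any $w(\pi)$.

\emph{Step 1: A signed measure for each inner edge.} Let $e=(A,i)$ be inner, with $e^*=(C,i)$. As $|A|+|C|\geq3$, one of these sets contains two classes $j\neq l$. If $j,l\in C$, let $T=A$ and $s=1$. If $j,l\in A$, let $T=A\cup\{i\}$ and $s=-1$. In either case, $T$ is a nonempty proper subset, and $i,j,l$ lie all in $T$ or all in $T^c$.

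For each of the $M=2^k-4$ sets $B\notin\{\emptyset,[k],T,T^c\}$, the indicators of $B$, $T$, and $[k]$ are linearly independent. Hence, there is $v_B\in\real^k$ with $v_B(B)=v_B([k])=0$ and $v_B(T)=1$. Let $v_0$ have entry $1$ at $j$, entry $-1$ at $l$, and zeros elsewhere. Fix a strictly positive probability vector $x^0$ with a unique mode and $x^0(T)=\frac14$. With $\nabla_v\varphi(x)=\varphi(x+hv)-\varphi(x)$, define a finitely supported signed measure $\mu$ by
\[
\int\varphi\dd\mu=\frac sh\,\Big(\nabla_{v_0}\prod_B\nabla_{v_B}^3\,\varphi\Big)(x^0).
\]
We use the same $h\in(0,1/(12M))$ for all inner edges, and we take it so small that the support $\Omega$ of $\mu$ consists of strictly positive probability vectors with the same unique mode as $x^0$.

The difference operators commute, and third differences annihilate quadratic polynomials. Therefore, for any function $\phi$ and any polynomial $q$ of degree at most two,
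\begin{align} \label{eq:ghost}
\int q(x)\,\phi(x(B))\dd\mu(x)=0\qquad\text{if } B\notin\{T,T^c\}.
\end{align}
Applying $\nabla_{v_0}$ first, and using $v_0(T)=0$, we also find
\begin{align} \label{eq:signal}
\int x_i\,\phi(x(T))\dd\mu(x)=0\qquad\text{and}\qquad\int x_j\,\phi(x(T))\dd\mu(x)=s\int\phi\dd\nu,
\end{align}
where $\int\phi\dd\nu=\sum_{n=0}^{3M}(-1)^{3M-n}\binom{3M}{n}\phi(\frac14+nh)$. Let $\psi_0(u)=\int(u-t)_+\dd\nu(t)$. Since $\nu$ annihilates affine functions, $\psi_0$ is supported in $[\frac14,\frac14+3Mh]\subset(0,\frac12)$. Also, $|\psi_0(\frac14+h)|=h$.

\emph{Step 2: A pair for each inner edge.} For $x\in\Omega$ and $y\in[k]$, let
\[
\Q_e(f=x,\,Y=y)=\frac{x_y}{|\Omega|}+\eta\,w(e)\,x_ix_j\,\mu(\{x\})\,\big(\one(y=i)-\one(y=j)\big).
\]
Here $\eta>0$ does not depend on $e$ or $w$, and is so small that these numbers are positive and the law of $Y$ given $f=x$ has the same unique mode as $x$. For any set $B$,
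\[
\E_{\Q_e}\big[(\one(Y\in B)-f(B))\,\phi(f(B))\big]=\eta\,w(e)\,\big(\one(i\in B)-\one(j\in B)\big)\int x_ix_j\,\phi(x(B))\dd\mu(x).
\]
This vanishes by \eqref{eq:ghost}, because $T$ and $T^c$ do not separate $i$ from $j$. So all sets are calibrated under $\Q_e$. As the mode is constant, the probability quoted for the mode is calibrated given the mode.

Let $\Q$ be the equally weighted mixture of the $\Q_e$. The properties just noted pass to mixtures, which proves the last sentence of the proposition.

\emph{Step 3: The PIT.} For a strictly positive forecast, $H_\pi(u)-u=\sum_{e'\in\pi}R_{e'}(u)$, where
\begin{align} \label{eq:R}
R_{(B,y)}(u)=\E\left[\left(\frac{\one(Y=y)}{f(y)}-1\right)\Big((u-f(B))_+-(u-f(B\cup\{y\}))_+\Big)\right].
\end{align}
Under $\Q_e$, this expectation equals
\[
\eta\,w(e)\int\big(x_j\one(y=i)-x_i\one(y=j)\big)\Big((u-x(B))_+-(u-x(B\cup\{y\}))_+\Big)\dd\mu(x).
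\]
By \eqref{eq:ghost} and \eqref{eq:signal}, it vanishes unless $(B,y)$ is $e$ or $e^*$, and it equals $\eta\,w(e)\psi_0(u)$ for $e$. For $e^*$ it equals $-\eta\,w(e)\psi_0(1-u)$, because $\int x_ix_j\dd\mu=0$ and
\[
(u-x(C))_+-(u-x(C\cup\{i\}))_+=x_i-(1-u-x(A))_++(1-u-x(A\cup\{i\}))_+.
\]
Let $\psi$ be $\eta\psi_0$ divided by the number of inner edges. Under $\Q$ we obtain
\begin{align} \label{eq:edgewise}
R_e(u)=w(e)\,\psi(u)-w(e^*)\,\psi(1-u)\qquad\text{for all } e\in E,
\end{align}
and summation over $e\in\pi$ gives \eqref{eq:realize}.
\end{proof}

\section{Certifying full calibration} \label{sec:certifying}

\subsection{Exact checks: Exponentially many orderings}

We begin by listing all implications between orderings.

\begin{theorem} \label{thm:exact}
\mbox{}
\begin{enumerate}
\item Probabilistic calibration under all $\pi\in\Pi$ implies probabilistic calibration under $\sigma$ if, and only if, $\chi_\sigma$ lies in the linear span of $\{\chi_\pi:\pi\in\Pi\cup\Pi^*\}$.
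\item It holds that $N_k^{\PC}=(k-2)\,2^{k-2}+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in part (a) follows from Lemma \ref{lem:linear}. If $\chi_\sigma$ is not in the span, apply Proposition \ref{prop:realize} to weights that are orthogonal to the span and satisfy $w(\sigma)\neq0$.

For part (b), let $d=k2^{k-1}-2^k+2$. Every $\chi_\pi$ has equal inflow and outflow at each of the $2^k-2$ vertices other than $\emptyset$ and $[k]$. These constraints are linearly independent, as the graph is connected, so the chains span a space of dimension at most $d$. By part (a), it suffices to find a checklist of size $d/2$ whose members and their reversals yield $d$ linearly independent vectors.

We build $\Pi$ step by step. Let $G$ be the union of the chains in $\Pi\cup\Pi^*$. We maintain that these chains yield $2|\Pi|$ independent vectors, and that $2|\Pi|=|E(G)|-|V(G)|+2$. This is true for a single ordering. If an edge is missing from $G$, extend it in both directions, as far as needed, until $G$ is met. This gives a directed path $P$ that has only its two ends in common with $G$. Complete $P$ within $G$ to a chain $\pi$, and add $\pi$ to $\Pi$.

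Since $G$ is symmetric, the mirror image $P^*$ also meets $G$ in its ends only. As $P\subseteq\pi$ and $P^*\subseteq\pi^*$, the two paths share no edge and no interior vertex. Thus, $|E(G)|-|V(G)|$ increases by two. Independence is preserved, because only $\pi$ uses $P$ and only $\pi^*$ uses $P^*$. When no edge is missing, $2|\Pi|=d$.
\end{proof}

The other two notions lead to covering problems, which we solve in Appendix \ref{app:proofs}.

\begin{proposition} \label{prop:others}
\mbox{}
\begin{enumerate}
\item It holds that $N_k^{\CC}=\frac k2\binom{k-1}{\lfloor (k-1)/2\rfloor}$.
\item It holds that $N_k^{\TC}=\big\lceil\frac12\binom{k}{\lfloor k/2\rfloor}\big\rceil$.
\item For each $\NC\in\{\PC,\CC,\TC\}$ and each $\sigma\in S_k$, some pair satisfies $\NC$ under $\sigma$ and $\sigma^*$ only. Hence, a checklist that decides partial calibration has at least $k!/2$ members.
\end{enumerate}
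\end{proposition}

Table \ref{tab:small} shows some values. Although $\CC$ is a stronger notion than $\PC$, its full version is certified by fewer orderings, by a factor of order $\sqrt k$.

\begin{table}[t]
\centering
\caption{Least number of exact checks that certify full calibration. \label{tab:small}}
\footnotesize
\begin{tabular}{lrrrrr}
\toprule
$k$ & 4 & 5 & 6 & 8 & 10 \\
\midrule
$k!/2$ & 12 & 60 & 360 & 20,160 & 1,814,400 \\
$N_k^{\PC}$ & 9 & 25 & 65 & 385 & 2,049 \\
$N_k^{\CC}$ & 6 & 15 & 30 & 140 & 630 \\
$N_k^{\TC}$ & 3 & 5 & 10 & 35 & 126 \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relative errors: The return of the factorial}

The short checklists of Theorem \ref{thm:exact} amplify errors. The next result gives the price of keeping the amplification bounded. At $\kappa=1$, its lower bound is exactly $k!/2$.

\begin{theorem} \label{thm:factor}
For all $k\geq4$ and $\kappa\geq1$,
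\[
N_k(\kappa)\geq\frac12\left\lceil\frac{2k}{\kappa+1}\right\rceil!\,.
\]
For fixed $\kappa\geq1$, it holds that $N_k(\kappa)=(k!)^{2/(\kappa+1)+o(1)}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $r=\lceil2k/(\kappa+1)\rceil$ and suppose that $2|\Pi|<r!$, so that $r\geq3$. Two chains that share an edge have the same class in the corresponding position. Hence, at most $\binom kr(k-r)!=k!/r!$ chains share $r$ or more edges with a given one. It follows that some $\sigma$ shares at most $r-1$ edges with every member of $\Pi\cup\Pi^*$. Let
\[
w(e)=\one(e\in\sigma)-\frac{r-1}{2k}.
\]
Then $|w(\pi)|\leq(r-1)/2$ on $\Pi\cup\Pi^*$, whereas $w(\sigma)=k-(r-1)/2>\kappa\,(r-1)/2$. By Proposition \ref{prop:realize}, $\Pi$ is not $\kappa$-stable. Stirling's formula gives the asymptotic lower bound.

For the upper bound, fix integers $1\leq r\leq L$ with $r/L\geq2/(\kappa+1)$. Divide the $k$ positions into $L$ consecutive blocks of size at least $\lfloor k/L\rfloor$. Let $\Pi$ consist of the orderings whose labels increase within at least $L-r$ of the blocks. Then
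\begin{align} \label{eq:count}
|\Pi|\leq2^L\,k!\,/\,(\lfloor k/L\rfloor!)^{L-r}=(k!)^{r/L+o(1)}.
\end{align}
Given $\sigma\in S_k$ and $J\subseteq[L]$, let $\sigma^J$ arise from $\sigma$ by sorting each block whose index is not in $J$. All these chains pass through the same vertices at the block boundaries, and so
\[
\binom Lr^{-1}\sum_{|J|=r}\chi_{\sigma^J}=\frac rL\,\chi_\sigma+\Big(1-\frac rL\Big)\chi_{\sigma^\emptyset}.
\]
Solving for $\chi_\sigma$ and applying Lemma \ref{lem:linear} gives $\Delta_\sigma\leq(2L/r-1)\,\Delta(\Pi)\leq\kappa\,\Delta(\Pi)$. The claim follows, as $r/L$ can be arbitrarily close to $2/(\kappa+1)$.
\end{proof}

The transition between the exponential and the factorial regime can be described up to constant factors. Let $\kappa_k(N)$ be the infimum of all $\kappa$ with $N_k(\kappa)\leq N$. By Theorem \ref{thm:exact}, $\kappa_k(N)=\infty$ for $N\leq(k-2)\,2^{k-2}$.

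\begin{proposition} \label{prop:tradeoff}
There are absolute constants $0<c_1<c_2$ such that, whenever $k2^k\leq N\leq k!$,
\[
c_1K\leq\kappa_k(N)\leq c_2K,\qquad\text{where}\quad K=\min\left\{\sqrt{k/\lambda},\ k/\lambda\right\}\log k\quad\text{and}\quad\lambda=\log(N/2^k).
\]
\end{proposition}

Thus, the best checklists of size $k2^k$ amplify errors by a factor of order $\sqrt{k\log k}$, and those of size $3^k$ by a factor of order $\log k$. The proof is in Appendix \ref{app:proofs}.

\subsection{Fixed tolerances: Gross miscalibration that is rarely visible}

The deviations from uniformity in Proposition \ref{prop:realize} shrink rapidly as $k$ grows. One might therefore hope that far fewer checks reveal any deviation of a size that matters in practice. We now show that a power of $k!$ is still needed. Let $\id$ denote the natural ordering.

\begin{lemma} \label{lem:relabel}
Suppose that a pair has $\Delta_\id>\varepsilon$, and that $\Delta_\pi>\delta$ for at most a fraction $q$ of the orderings. Then $N_k(\delta,\varepsilon)\geq1/q$. The same holds for $|b_\pi|$ and $N_k^{\mathrm{bias}}(\delta,\varepsilon)$.
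\end{lemma}

\begin{proof}
Relabel the classes uniformly at random. Each member of a checklist $\Pi$ then exceeds the tolerance with probability at most $q$. If $|\Pi|<1/q$, some relabeled pair passes all checks.
\end{proof}

In the setting of the lemma, $N$ orderings drawn uniformly at random detect the miscalibration with probability at most $Nq$.

\begin{example}[harmonic forecast] \label{ex:harmonic}
Let $m=\lceil\log k\rceil$ and $n=\lfloor k/m\rfloor$, and form the groups $I_r=\{(r-1)m+1,\ldots,rm\}$ for $r=1,\ldots,n$. With $p_i$ denoting the position of class $i$ in the ordering $\sigma$, let
\[
S(\sigma)=\sum_{r<s}\ \sum_{i\in I_r,\,j\in I_s}\frac{\sgn(p_j-p_i)}{m\,(s-r)}\qquad\text{and}\qquad W=S(\id)=mn\sum_{d=2}^n\frac1d .
\]
Then $W\leq k\log k$ and $W\sim k\log k$. Fix $\theta,\xi\in(0,1)$. With probability $1-\theta$, the forecast and the outcome are both uniform on $[k]$. Otherwise, we select classes $i\in I_r$ and $j\in I_s$, where $r<s$, with probability $1/(m(s-r)W)$. The forecast assigns mass $\xi$ to $i$ and mass $1-\xi$ to $j$, and the outcome is $i$. The PIT is then uniform on $(0,\xi)$ if $i$ precedes $j$, and uniform on $(1-\xi,1)$ if not. Consequently,
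\begin{align} \label{eq:harmonic}
|b_\sigma|=\frac{\theta(1-\xi)}{2}\,\frac{|S(\sigma)|}{W},\qquad\text{and if } \xi=\tfrac12 \text{ then}\qquad\Delta_\sigma=\frac\theta2\,\frac{|S(\sigma)|}{W}.
\end{align}
\end{example}

The key property of this example is the following exponential moment bound. The coefficient of $|S(\sigma)|$ cannot be increased, as the single term $\sigma=\id$ shows.

\begin{proposition} \label{prop:hilbert}
In Example \ref{ex:harmonic}, it holds that $\frac1{k!}\sum_{\sigma\in S_k}\exp|S(\sigma)|\leq\exp(O(k\log\log k))$.
\end{proposition}

\begin{proof}
In this proof, $\pi$ denotes the number $3.14\ldots$ We use Hilbert's inequality with Schur's constant (see Montgomery and Vaughan, 1974), which states that $|\sum_{r\neq s}z_s\bar z_r/(s-r)|\leq\pi\sum_r|z_r|^2$ for complex $z_1,\ldots,z_n$. Equivalently,
\begin{align} \label{eq:hilbert}
\left|\sum_{r<s}\frac{\operatorname{Im}(z_s\bar z_r)}{s-r}\right|\leq\frac\pi2\sum_r|z_r|^2 .
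\end{align}
Let $a=1/\log k$ and $A=k\log k$. Let $\rho$ be the finite positive measure on $(0,\infty)$ with density $(\eu^{-a\omega}-\eu^{-A\omega})/\omega$. Then
\[
g(t):=\frac2\pi\int\sin(\omega t)\dd\rho(\omega)=\frac2\pi\Big(\arctan\frac ta-\arctan\frac tA\Big),\qquad
\ell(t):=\int\cos(\omega t)\dd\rho(\omega)=\frac12\log\frac{A^2+t^2}{a^2+t^2}.
\]
For $1\leq|t|\leq k$ we have $|\sgn t-g(t)|\leq2/\log k$ and $\ell(t)\leq\log(2A/|t|)$. Also, $\ell(0)\leq3\log k$.

Replacing $\sgn$ by $g$ changes $S(\sigma)$ by at most $2W/\log k\leq2k$. We apply \eqref{eq:hilbert} to $z_r=\sum_{j\in I_r}\exp(\mathrm{i}\,\omega p_j)$ and integrate with respect to $\rho$, which yields
\[
|S(\sigma)|\leq2k+\frac1m\sum_r\sum_{i,j\in I_r}\ell(p_j-p_i)\leq5k+V(\sigma),\qquad V(\sigma)=\frac1m\sum_r\sum_{\substack{i,j\in I_r\\ i\neq j}}\log\frac{2A}{|p_j-p_i|}.
\]
Now arrange each group in a row, uniformly at random. For distinct $i,j\in I_r$, class $j$ is the immediate successor of class $i$ with probability $1/m$. By Jensen's inequality, $\exp V(\sigma)$ is at most the average over the arrangements of $\prod2A/|p_j-p_i|$, where the product extends over neighbors in the rows.

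Fix an arrangement, and sum this product over all $p\in[k]^k$ with distinct values at neighbors, working from the end of each row to its start. A class with a predecessor contributes a factor of at most $4A(1+\log k)$. Any other class contributes the smaller factor $k$. As $k!\geq(k/\eu)^k$, we conclude that
\[
\frac1{k!}\sum_{\sigma\in S_k}\exp|S(\sigma)|\leq\big(4\eu^6\,(1+\log k)\log k\big)^k. \qedhere
\]
\end{proof}

For the bias of the PIT, the harmonic forecast is as hard to expose as any forecast can be.

\begin{theorem} \label{thm:bias}
For fixed $0<\delta<\varepsilon<\frac12$, it holds that $N_k^{\mathrm{bias}}(\delta,\varepsilon)=(k!)^{\delta/\varepsilon+o(1)}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $\varepsilon'\in(\varepsilon,\frac12)$ and choose $\theta(1-\xi)/2=\varepsilon'$ in Example \ref{ex:harmonic}. By \eqref{eq:harmonic}, Proposition \ref{prop:hilbert}, and Markov's inequality, the fraction of orderings with $|b_\sigma|>\delta$ is at most
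\[
\exp\big(-\delta W/\varepsilon'+O(k\log\log k)\big)=(k!)^{-\delta/\varepsilon'+o(1)}.
\]
The lower bound follows from Lemma \ref{lem:relabel} on letting $\varepsilon'\downarrow\varepsilon$.

For the upper bound, note that $b_\pi$ is the sum of the antisymmetric quantities
\[
\tfrac12\,\E_\Q[f(i)\one(Y=j)-f(j)\one(Y=i)]
\]
over all $i,j$ such that $i$ precedes $j$ in $\pi$. Fix $r\leq L$ with $r/L\geq\delta/\varepsilon$, and use the blocks from the proof of Theorem \ref{thm:factor}. Let $\Pi$ consist of the orderings that are monotone within at least $L-r$ blocks. As in \eqref{eq:count}, $|\Pi|\leq(k!)^{r/L+o(1)}$. Suppose that $|b_\pi|\leq\delta$ on $\Pi$.

Given $\sigma$, write $b_\sigma=\beta_0+\beta_1+\cdots+\beta_L$, where $\beta_0$ collects the terms with $i$ and $j$ in different blocks, and $\beta_l$ those within block $l$. Let $J\subseteq[L]$ have $r$ elements. Keep the blocks in $J$, or reverse each of them, and sort the other blocks either all upwards or all downwards. Averaging over the two directions of sorting shows that $|\beta_0\pm\sum_{l\in J}\beta_l|\leq\delta$ for both signs. Averaging over $J$ gives $|\beta_0|+\frac rL|\beta_1+\cdots+\beta_L|\leq\delta$, whence $|b_\sigma|\leq\delta L/r\leq\varepsilon$. Finally, let $r/L$ approach $\delta/\varepsilon$.
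\end{proof}

We return to the Kolmogorov distance. Let $\gamma_-(\delta,\varepsilon)$ and $\gamma_+(\delta,\varepsilon)$ be the lower and the upper limit of $\log N_k(\delta,\varepsilon)/\log k!$ as $k\to\infty$.

\begin{theorem} \label{thm:tolerance}
\mbox{}
\begin{enumerate}
\item If $0<\delta<\varepsilon<1$, then $0<\gamma_-(\delta,\varepsilon)\leq\gamma_+(\delta,\varepsilon)\leq2\delta/(\delta+\varepsilon)$.
\item If $0<\delta<\varepsilon<\frac12$, then $\gamma_-(\delta,\varepsilon)\geq\delta/\varepsilon$.
\item For every $\kappa>1$, both $\gamma_-(\delta,\kappa\delta)$ and $\gamma_+(\delta,\kappa\delta)$ tend to $2/(\kappa+1)$ as $\delta\downarrow0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Part (a) rests on a forecast whose PIT is confined to an arbitrarily short interval under one ordering, yet nearly uniform under all but a fraction $(k!)^{-c}$ of the orderings, where $c>0$. Part (c) shows that the exponent in Theorem \ref{thm:factor} is approached by forecasts whose miscalibration does not fade as the number of classes grows.

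\section{Discussion} \label{sec:discussion}

Whether the $k!/2$ checks of Resin et al.\ (2026) can be reduced substantially depends on what is asked of them. As a matter of logic, almost all of them are redundant. As a quantitative guarantee, a fixed power of $k!$ is indispensable, and drawing the orderings at random does not help. Nor do the standard diagnostics for classifiers help, since the forecasts behind Theorems \ref{thm:exact}, \ref{thm:factor}, and \ref{thm:tolerance} (c) satisfy class-wise, confidence, modal, and full threshold calibration exactly. PIT histograms under a few orderings can refute full calibration, but without further assumptions they cannot establish it, even approximately.

Our lower bounds concern orderings that are chosen without looking at the forecasts. They are not bounds on sample size, and they do not apply to methods that fit a critical ordering to the data. Indeed, they suggest that such methods are the appropriate way to assess full calibration. One question that we leave open is the exact exponent for the Kolmogorov distance at fixed tolerances. For $\varepsilon<\frac12$, Theorem \ref{thm:tolerance} places it between $\delta/\varepsilon$ and $2\delta/(\delta+\varepsilon)$.

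\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item de Bruijn, N. G., van Ebbenhorst Tengbergen, C., and Kruyswijk, D. (1951). On the set of divisors of a number. \emph{Nieuw Archief voor Wiskunde}, 23:191--193.
\item Chakrabarti, A., Ghosh, P., McGregor, A., and Vorotnikova, S. (2020). Vertex ordering problems in directed graph streams. In \emph{Symposium on Discrete Algorithms}. arXiv:2105.08215.
\item Chambers, C. P. and Turansick, C. (2025). The limits of identification in discrete choice. \emph{Games and Economic Behavior}.
\item Charikar, M., Makarychev, K., and Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. In \emph{Symposium on Foundations of Computer Science}.
\item Dawid, A. P. (1984). Statistical theory: The prequential approach. \emph{Journal of the Royal Statistical Society Series A}, 147:278--292.
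\item Diebold, F. X., Gunther, T. A., and Tay, A. S. (1998). Evaluating density forecasts with applications to financial risk management. \emph{International Economic Review}, 39:863--883.
\item Fiorini, S. (2004). A short proof of a theorem of Falmagne. \emph{Journal of Mathematical Psychology}, 48:80--82.
\item Gneiting, T. and Resin, J. (2023). Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electronic Journal of Statistics}, 17:3226--3286.
\item Godsil, C. and Royle, G. (2001). \emph{Algebraic Graph Theory}. Springer.
\item Gopalan, P., Hu, L., and Rothblum, G. N. (2024). On computationally efficient multi-class calibration. In \emph{Conference on Learning Theory}. arXiv:2402.07821.
\item Gupta, C. and Ramdas, A. (2022). Top-label calibration and multiclass-to-binary reductions. In \emph{International Conference on Learning Representations}. arXiv:2107.08353.
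\item Guruswami, V., Manokaran, R., and Raghavendra, P. (2008). Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In \emph{Symposium on Foundations of Computer Science}.
\item Lorentz, G. G. (1949). A problem of plane measure. \emph{American Journal of Mathematics}, 71:417--426.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283.
\item Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. \emph{Journal of the London Mathematical Society}, 8:73--82.
\item Resin, J., Yang, L., and Gneiting, T. (2026). Hierarchies of calibration: Classification meets regression. arXiv:2606.03245.
\item Vaicenavicius, J., Widmann, D., Andersson, C., Lindsten, F., Roll, J., and Sch\"on, T. B. (2019). Evaluating model calibration in classification. In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1902.06977.
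\end{list}

\appendix

\section{Additional proofs} \label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:others}]
(a) For an edge $e=(B,y)$ and $\alpha\in(0,1)$, let
\[
c_e(\alpha)=\E_\Q\left[\one\big(f(B)<\alpha\leq f(B\cup\{y\})\big)\left(\one(Y\in B)+\one(Y=y)\,\frac{\alpha-f(B)}{f(y)}-\alpha\right)\right].
\]
We claim that $\CC$ holds under $\pi$ if, and only if, $c_e\equiv0$ for all $e\in\pi$. Exactly one edge $(B,y)\in\pi$, which is random, satisfies $f(B)<\alpha\leq f(B\cup\{y\})$. For this edge, let $\Gamma_\alpha$ be the event that $Y\in B$, or that $Y=y$ and $Z_\pi\leq\alpha$. Then $\{Z_\pi<\alpha\}\subseteq\Gamma_\alpha\subseteq\{Z_\pi\leq\alpha\}$. The edge conditions state that $\Gamma_\alpha$ has conditional probability $\alpha$ given the edge, and $\CC$ states the same for $\{Z_\pi\leq\alpha\}$. Either statement, for all $\alpha$, makes $Z_\pi$ uniform. The two events then agree almost surely, which proves the claim.

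Since $\CC$ is preserved under reversal (Resin et al., 2026, Proposition 3.11), $\Pi$ certifies full $\CC$ whenever the chains in $\Pi\cup\Pi^*$ cover $E$.

Conversely, consider the pair from Proposition \ref{prop:realize} for weights supported on inner edges. With $D(B)=\one(Y\in B)-f(B)$ and $X=\one(Y=y)/f(y)-1$, the second factor in the definition of $c_e(\alpha)$ equals
\[
D(B)+X\,(\alpha-f(B))=D(B\cup\{y\})+X\,(\alpha-f(B\cup\{y\})).
\]
The first factor is $\one(f(B)<\alpha)-\one(f(B\cup\{y\})<\alpha)$. As all sets are calibrated, the terms involving $D$ have expectation zero, so $c_e$ equals $R_e$ from \eqref{eq:R}. If $\Pi\cup\Pi^*$ misses an inner edge, let $w$ be its indicator. By \eqref{eq:edgewise}, $\CC$ then holds on $\Pi$ but not on $S_k$. Let $n=\lfloor(k-1)/2\rfloor$ and call $(A,i)$ \emph{central} if $|A|=n$. There are $k\binom{k-1}{n}$ central edges, all of them inner, and each chain contains one. This proves the lower bound.

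To attain it, choose for each vertex $A$ with $1\leq|A|\leq n$ a surjection from its $k-|A|$ outgoing edges onto its $|A|$ incoming edges. By iterating these maps, each central edge $e$ extends backwards to a path $P_e$ that starts at $\emptyset$. These paths cover all edges with $|A|\leq n$, so together with their mirror images they cover $E$. If $k$ is odd, match each central edge $e$ with $e^*$. If $k$ is even, match the $k/2$ central edges that enter a set of size $k/2$ with those that enter its complement. For matched edges $e$ and $e'$, the union of $P_e$ and the mirror image of $P_{e'}$ is a chain. One chain per match gives the required checklist.

\smallskip

(b) A set is calibrated if, and only if, its complement is. Given a nonempty proper subset $T$, choose $i\in T$ and $j\notin T$. In the notation of the proof of Proposition \ref{prop:realize}, define $\mu'$ by $\int\varphi\dd\mu'=(\prod_B\nabla_{v_B}\varphi)(x^0)$, and let $\Omega'$ be its support. For small $h,\eta>0$, the pair
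\begin{align} \label{eq:TCpair}
\Q(f=x,\,Y=y)=x_y/|\Omega'|+\eta\,\mu'(\{x\})\,\big(\one(y=i)-\one(y=j)\big),\qquad x\in\Omega',
\end{align}
has $T$ and $T^c$ as its only miscalibrated sets, because the image of $\mu'$ under $x\mapsto x(B)$ vanishes precisely when $B\notin\{T,T^c\}$. Hence, $\Pi$ certifies full $\TC$ if, and only if, the chains in $\Pi\cup\Pi^*$ visit all vertices. With $m=\lfloor k/2\rfloor$, this requires $2|\Pi|\geq\binom km$.

The subsets of $[k]$ can be partitioned into symmetric chains (de Bruijn et al., 1951). Thus, there are paths $P_B$ from $\emptyset$ to the sets $B$ of size $m$ that together visit all sets of size at most $m$. If $B$ and $B'$ are disjoint, a single chain contains $P_B$ and the mirror image of $P_{B'}$. It remains to match the sets of size $m$ into disjoint couples, with at most one left over. For even $k$, use complements. For odd $k$, the disjointness graph is the odd graph, which is connected and vertex-transitive. Any such graph has a matching that misses at most one vertex (Godsil and Royle, 2001, Theorem 3.5.1).

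\smallskip

(c) No nonempty proper initial segment of $\sigma$ is comparable to one of $\sigma^*$. Therefore, any chain other than $\sigma$ and $\sigma^*$ has a vertex, and hence an inner edge, outside $\sigma\cup\sigma^*$. Let $w$ be the indicator of the inner edges outside $\sigma\cup\sigma^*$. The pair from Proposition \ref{prop:realize} satisfies $\CC$, and hence $\PC$, under $\sigma$ and $\sigma^*$. It violates $\PC$, and hence $\CC$, under all other orderings. For $\TC$, mix the pairs \eqref{eq:TCpair}, using one $T$ from each couple $\{T,T^c\}$ that $\sigma\cup\sigma^*$ avoids.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tradeoff}]
Let $s=\sqrt{k\lambda}$, so that $K=\min\{k,s\}\,(\log k)/\lambda$. As $\log k\leq\lambda\leq k\log k$, we have $1\leq K\leq k$. If $\lambda\leq k$, then $K\geq\log k$.

\emph{Upper bound.} For an interval of positions $I=\{a+1,\ldots,b\}$, let $\Pi_I$ be the set of orderings that increase on the first $a$ positions and on the last $k-b$ positions. By Hoeffding's inequality,
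\[
|\Pi_I|\leq\binom ka k^{b-a}\leq2^k\exp\big(-2(a-k/2)^2/k\big)\,k^{b-a}.
\]
Call $I$ admissible if $|I|=1$ or $|\Pi_I|\leq N/k^2$, and let $\Pi$ be the union of the $\Pi_I$ over admissible $I$. Then $|\Pi|\leq k2^{k-1}+\binom k2N/k^2\leq N$.

Suppose that the positions are partitioned into $L$ admissible intervals. Given $\sigma$, let $\sigma^l$ agree with $\sigma$ on the $l$th interval, with the part before it and the part after it sorted. Let $\tau^l$ arise from $\sigma$ by sorting the union of the first $l$ intervals, and also the remainder. These orderings belong to $\Pi$, and $\chi_\sigma=\sum_{l=1}^L\chi_{\sigma^l}-\sum_{l=1}^{L-1}\chi_{\tau^l}$. By Lemma \ref{lem:linear}, $\Pi$ is $(2L-1)$-stable.

With $z=(\lambda+2(a-k/2)^2/k)/\log k\geq1$, an interval that starts at $a+1$ is admissible if its length is at most $\max\{1,\lfloor z\rfloor-2\}$, and this integer is at least $z/4$. Hence, the positions $a+1$ with $|a-k/2|\leq s$ split into $O(K)$ admissible intervals. Further positions exist only if $\lambda\leq k$. They form $O(\log k)$ ranges $2^js<|a-k/2|\leq2^{j+1}s$, where $j\geq0$, and range $j$ splits into $O(1+2^{-j}K)$ admissible intervals. Altogether, $L=O(K)$.

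\emph{Lower bound.} As $\kappa_k(N)\geq1$, we may assume that $k\geq(12\eu)^2$. Let $s'=\min\{k,s\}/4$, and let the \emph{window} consist of the positions $p$ with $|p-k/2|\leq s'$. There are at least $s'$ of them. In the window, $k-p\geq k/4$, and the entropy bound for binomial coefficients gives
\[
\binom kp\geq\frac{2^k}{k+1}\exp\big(-4(p-k/2)^2/k\big)\geq\frac{2^k\eu^{-\lambda}}{k+1}.
\]
The number of chains that share with a given chain its edges at positions $p=p_1<\cdots<p_r$ is $(p-1)!\,g_1!\cdots g_r!$. Here $g_l=p_{l+1}-p_l-1$ with $p_{r+1}=k+1$, and the $g_l$ sum to $k-p-r+1$. We use the elementary bounds $\sum_{g=0}^ng!\,(n-g)!\leq3\,n!$ and $n!/(n-j)!\geq(n/\eu)^j$. They show that the fraction of chains that share at least $r$ window edges with a given chain is at most
\[
\sum_p\frac{3^{r-1}(p-1)!\,(k-p-r+1)!}{k!}\leq\sum_p\binom kp^{-1}\Big(\frac{12\eu}{k}\Big)^{r-1}\leq k(k+1)\,2^{-k}\eu^{\lambda}\,k^{-(r-1)/2},
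\]
where $p\leq k-r+1$ ranges over the window. Let $r-1=\lceil10\lambda/\log k\rceil\leq11\lambda/\log k$. Since $2k(k+1)<k^3\leq\eu^{3\lambda}$, the fraction is less than $1/(2N)$.

If $|\Pi|\leq N$, some $\sigma$ therefore shares at most $r-1$ window edges with each member of $\Pi\cup\Pi^*$. Proposition \ref{prop:realize}, applied to the indicator of the window edges of $\sigma$, gives $\kappa_k(N)\geq s'/(r-1)\geq K/44$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tolerance}]
The upper bounds in parts (a) and (c) follow from Theorem \ref{thm:factor}, because $N_k(\delta,\varepsilon)\leq N_k(\varepsilon/\delta)$. Part (b) follows in the same way as the lower bound in Theorem \ref{thm:bias}, now with $\xi=\frac12$ and $\theta=2\varepsilon'$ in \eqref{eq:harmonic}. The two remaining lower bounds share a construction.

\emph{A tree of classes.} Fix an integer $t\geq3$. Let $L$ be the largest integer with $t^L\leq k/\log k$, and let $k'=t^L\lfloor k/t^L\rfloor$. Then $k'L\log t\sim\log k!$. Split $[k']$ into $t$ consecutive intervals of equal size, its children, and iterate $L$ times in total. A \emph{node} is an interval that gets split. Let $n_v$ be the size of node $v$. Then $\sum_vn_v=k'L$, and $\min_vn_v\to\infty$ as $k\to\infty$. A \emph{random node} equals $v$ with probability $n_v/(k'L)$.

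Given an ordering, the \emph{word} of $v$ lists the members of $v$ in that order and records for each the index in $[t]$ of the child it belongs to. An ordering of $[k']$ corresponds bijectively to the words of the nodes together with orderings of the smallest intervals. Hence, under a uniformly random ordering the words are independent and uniform.

Suppose that $X_v$ is a function of the word of $v$ with $\E\exp(an_vX_v)\leq\exp(cn_v)$, where $a>0$. Let $\bar X=\sum_vn_vX_v/(k'L)$. By Markov's inequality, the fraction of orderings with $\bar X\geq x$ is at most
\begin{align} \label{eq:tree}
\exp\big(-(ax-c)\,k'L\big)=(k!)^{-(ax-c)/\log t+o(1)}.
\end{align}

\emph{Lower bound in part (a).} Take $t$ with $1-1/t>\varepsilon$. Let the forecast be uniform on a random node, and let the outcome be uniform on its first child. Then $Z_\id$ is uniform on $(0,1/t)$, so $\Delta_\id>\varepsilon$. Let $D_v$ be the Kolmogorov distance of the PIT from uniformity given the node $v$, and put $X_v=D_v^2$. By convexity, $\Delta_\pi^2\leq\bar X$.

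Generate a random ordering by attaching independent standard uniform variables to the classes. Then $D_v$ is the supremum distance between the empirical cdfs of these variables on $v$ and on its first child. The empirical cdf of $n$ such variables deviates from the identity by more than $x$ with probability at most $2\exp(-2nx^2)$ (Massart, 1990). Hence, $D_v>x$ has probability at most $4\exp(-n_vx^2/(2t))$, and so $\E\exp(n_vX_v/(4t))\leq5$. Now \eqref{eq:tree} applies with $a=1/(4t)$, $c=o(1)$, and $x=\delta^2$. Lemma \ref{lem:relabel} gives $\gamma_-(\delta,\varepsilon)\geq\delta^2/(4t\log t)$.

\emph{Lower bound in part (c).} Fix $0<\beta<1/(\kappa+1)$. Choose a random node, a uniformly random child $j$ of it, and a uniformly random \emph{pivot} in this child. From each of the other children, sample $t^2$ classes without replacement. This selects $k_0=1+t^2(t-1)$ classes. In the graph of their subsets, let $e_0=(A,i)$, where $i$ is the pivot and $A$ consists of the classes sampled from children $1,\ldots,j-1$. On the selected classes, use the pair from Proposition \ref{prop:realize}, with $k_0$ in place of $k$, for the weights
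\[
w(e)=\theta\,\big(\one(e=e_0)-\beta/k_0\big),\qquad0<\theta\leq1.
\]
All other classes receive mass zero. The function $\psi$ depends on $t$ only. Let $p(\pi)$ be the probability that the ordering induced by $\pi$ on the selected classes contains $e_0$. Averaging \eqref{eq:realize} gives
\begin{align} \label{eq:average}
\Delta_\pi=\theta\,\|\psi\|_\infty\max\{|p(\pi)-\beta|,\ |p(\pi^*)-\beta|\},\qquad\text{where } p(\id)=1.
\end{align}

Given $\pi$, call child $j$ of a node \emph{good} if it has a member, its \emph{witness}, that is preceded by at least a fraction $1-1/t$ of each child $j'<j$ and followed by at least this fraction of each child $j'>j$. If the chosen child is not good, the induced ordering contains $e_0$ with probability at most $(1-1/t)^{t^2}\leq\eu^{-t}$. Let $X_v$ be the fraction of good children of $v$, which is a function of its word. Then $p(\pi)\leq\bar X+\eu^{-t}$.

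We count the words of length $n=n_v$ with exactly $g$ good children $j_1<\cdots<j_g$. There are at most $(n+1)^t$ choices for these children and the positions $q_1,\ldots,q_g$ of their witnesses. If $l'\geq l+2$, then at least $(1-2/t)\,n/t>0$ letters $j_{l+1}$ lie after $q_l$ and before $q_{l'}$. In particular, $q_l<q_{l'}$. It follows that each interval $J_l=(q_{l-1},q_{l+1})$, where $1<l<g$, contains at least $(1-2/t)\,n/t$ letters $j_l$, and that $J_l$ and $J_{l'}$ are disjoint if $l'\geq l+4$.

For each position, record whether it lies in some $J_l$ and carries the letter $j_l$, and if so, record $l$ modulo 4. There are at most $5^n$ such records. Each determines at least $(g-4)\,n/t$ letters, because $(g-2)(1-2/t)\geq g-4$. Each remaining letter has at most $t$ values. The total number of words is the largest multinomial coefficient, which is at least $t^n/(n+1)^t$. Therefore, $X_v=g/t$ has probability at most $(n+1)^{2t}\,5^n\,t^{-(g-4)n/t}$, and
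\[
\E\exp(nX_v\log t)\leq(t+1)\,(n+1)^{2t}\,5^n\,t^{4n/t}\leq\eu^{4n}
\]
for large $k$, since $\log5+4/\eu<4$.

We apply \eqref{eq:tree} with $a=\log t$, $c=4$, and $x=2\beta-\eu^{-t}$. Except for a fraction $(k!)^{-x+4/\log t+o(1)}$ of the orderings, both $p(\pi)$ and $p(\pi^*)$ lie in $[0,2\beta]$. Given any $\delta\leq\beta\|\psi\|_\infty$, let $\theta=\delta/(\beta\|\psi\|_\infty)$. By \eqref{eq:average}, $\Delta_\pi\leq\delta$ off the exceptional set, whereas $\Delta_\id\geq\delta\,(1-\beta)/\beta>\kappa\delta$. Lemma \ref{lem:relabel} yields
\[
\liminf_{\delta\downarrow0}\gamma_-(\delta,\kappa\delta)\geq2\beta-\eu^{-t}-\frac4{\log t}.
\]
Letting $t\to\infty$ and $\beta\uparrow1/(\kappa+1)$ completes the proof.
\end{proof}

\end{document}
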